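# Local Truths in Infinite Societies: Generic Belief Cycles under Weak Ties and Polynomial Growth

Claude

*Autonomous unpublished manuscript*

### Abstract

We study a society of small groups whose members derive utility from their beliefs and choose which signal to sample, as in Nait El Barj and Sautory (2024), and we let the groups listen to one another. However weak these ties are, they can overturn the choices of groups that are close to indifference. We prove a localisation theorem that is uniform in the number of groups and holds in infinite societies. Suppose that the network has polynomial growth, that tastes are independent with bounded densities, and that each group contains a committed follower of the leader. Suppose also that the groups' internal parameters lie in a compact set avoiding an explicit null set. Then, for sufficiently weak ties and any fixed initial beliefs, almost surely every agent's choices are eventually periodic and cannot be altered by any choices made outside a finite neighbourhood. The radius of this neighbourhood has a stretched exponential tail. The proof is a multiscale analysis for a general class of threshold systems with fading memory. With strong ties, the conclusion can fail on a line. In the general class, it can fail on every network of superpolynomial growth.

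*"Truth on this side of the Pyrenees, error on the other." – Blaise Pascal, Pensées, 1670.*

## 1 Introduction and motivation

No community keeps its quarrels entirely to itself. Picture a village where one resident repeats a demagogue's accusations, while another checks the facts whenever the mood turns ugly. Suspicion rises, is corrected, and rises again. Now let the villagers overhear the next village, which has a rhythm of its own. Usually this changes nothing. But if the second resident was on the verge of speaking up, a faint echo from next door decides whether she does. Her decision moves her own village by a large amount, and that movement is overheard in turn.

Nait El Barj and Sautory (2024) model one such village. Their agents weigh the pleasure of blaming a scapegoat against the punishment for acting on that belief, and sample a leader or a policymaker accordingly. Under a finiteness condition on the discontinuities of the dynamics, they argue that a group's consensus ends in a cycle. This leads them to picture society as a collection of "local truths", each with its own oscillation. Their groups, however, never communicate, so the truths are local by assumption.

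This paper asks whether local truths exist in a connected society. The usual perturbation argument does not answer the question. It says that a cycle survives if the ties are weak compared with the distance of each agent from indifference. When tastes are continuously distributed, a large society contains agents arbitrarily close to indifference. At a fixed strength of ties, a positive share of groups can be thrown off their cycles, and these groups can form arbitrarily large clusters. Finite-dimensional theorems on generic periodicity do not answer the question either. They allow the time needed to reach a cycle, and the distance over which choices matter, to diverge with the population.

We show that weak ties cause neither divergence (Proposition 4). Each group $v$ almost surely has a finite radius $R_v$ with the following property. A leader who could dictate every choice made further than $R_v$ from the group, at every date, could not change a single choice inside it. The group's choices are also eventually periodic. Our bounds on the radius, the period and the transient do not involve the size of the society. The result requires a network of polynomial growth, independent tastes with bounded densities, a committed follower in each group, and group parameters taken from a compact set of generic values. The network may be a lattice of any dimension, and influence need not be symmetric.

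The main contribution is the general localisation theorem behind this result (Proposition 2). It applies to threshold systems with fading memory on networks of polynomial growth, provided that single groups have low complexity and most groups are insensitive to their neighbours. We know of no earlier almost sure periodicity theorem for infinite networks of piecewise contractions without a uniform distance from indifference. The main tool is a counting bound: whatever their past, $k$ interacting groups have on average only exponentially many in $k$ possible futures (Proposition 1).

We also show why restrictions of this kind are needed. With strong ties, an agent's choices can be a sequence of independent coin tosses (Proposition 5). In the general class, periodicity can fail on every network of superpolynomial growth (Proposition 6).

Section 2 sets out the model and Section 3 discusses earlier work. Section 4 states and interprets the results, and Section 5 concludes. All proofs are in the Appendix.

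## 2 Model

Social groups are the vertices of a connected, locally finite graph $V$, which may be finite or infinite. We write $d$ for the graph distance and $B(v,r)$ for the closed ball. The network has *polynomial growth* if, for some $\Delta,D\ge1$,

$$|B(v,r)|\le \Delta r^{D}\qquad\text{for all }v\in V,\ r\ge1.\tag{1}$$

Inside a group we keep the model of Nait El Barj and Sautory. Agent $i$ has a social weight $w_i>0$, and the weights in a group sum to one. She gives the leader a credibility $\phi_i\in(0,1)$ and has a taste for blame $\sigma_i>0$. She starts a period with the group's belief $c\in[0,1]$ that the scapegoat is guilty, and has three options.

| Option | New belief $\mu$ | Psychological payoff |
|---|---|---|
| $\mathsf P$: sample the policymaker | $\phi_ic$ | $-\sigma_i(1-\phi_i)$ |
| $\mathsf C$: keep the consensus | $c$ | $0$ |
| $\mathsf L$: sample the leader | $\phi_i+(1-\phi_i)c$ | $\sigma_i\phi_i$ |

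She also receives the material payoff $\chi(1-2\mu)$, where $\chi\in(0,\frac12)$ is the punishment. Put $\bar c_i=\phi_i(1-c)+(1-\phi_i)c$ and define the *cutoffs*

$$g_i^-=2\chi\min\{c,\bar c_i\},\qquad g_i^+=2\chi\max\{1-c,\bar c_i\}.$$

Comparing payoffs, and breaking ties as in the original model, she chooses

$$\mathsf P\ \text{ if }\sigma_i\le g_i^-,\qquad \mathsf L\ \text{ if }\sigma_i>g_i^+,\qquad \mathsf C\ \text{ otherwise.}\tag{2}$$

Each group has one *committed* member, labelled $0$, with $\sigma_0>2\chi$. She always chooses $\mathsf L$. The group also has between $1$ and $n$ ordinary members, and we call the vector $a$ of their choices a *letter*. The *type* of the group is the list of numbers $x_i=w_i\phi_i$ and $y_i=w_i(1-\phi_i)$. Discussion within the group produces the consensus

$$f_a(c)=c+(1-c)\Big(x_0+\sum_{i:\,a_i=\mathsf L}x_i\Big)-c\sum_{i:\,a_i=\mathsf P}y_i .$$

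We now connect the groups. Let $\Pi$ be a stochastic matrix with $\Pi_{vu}=0$ whenever $d(u,v)>1$. If group $u$ plays the letter $a_u(t)$ at date $t$, beliefs evolve by

$$c_v(t+1)=\sum_u\Pi_{vu}\,f_{u,a_u(t)}\big(c_u(t)\big).\tag{3}$$

The *strength of ties* is $\varepsilon=\sup_v(1-\Pi_{vv})$. Isolated groups correspond to $\varepsilon=0$.

The network, the types and the initial beliefs are fixed. The tastes of the ordinary members are drawn once. They are independent, with densities bounded by $\rho$, and need not be identically distributed. There is no other randomness.

A *history* is any array of letters $(a_v(t))_{v\in V,\,t\ge0}$, optimal or not. It determines beliefs and cutoffs through (3). A set of groups *obeys* in a history if its members follow (2) at every date. The *true history* is the one in which all groups obey. We study two quantities.

- The *radius* $R_v$ is the least integer $r\ge0$ such that $v$ makes its true choices in every history in which $B(v,r)$ obeys. It is infinite if there is no such integer.
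- The *settling time* $\tau_v$ is the number of distinct time shifts of the true sequence of letters of $v$. It is finite exactly when this sequence is eventually periodic, and it then equals the transient plus the period.

**Example.** Take an isolated group with one ordinary member, $w_0=w_1=\frac12$, $\phi_0=\phi_1=0.2$ and $c(0)=0$. Let $s=\sigma_1/(2\chi)$. For the values considered here, she chooses $\mathsf C$ when $c<s$ and $\mathsf P$ when $c\ge s$, with

$$f_{\mathsf C}(c)=0.1+0.9c,\qquad f_{\mathsf P}(c)=0.1+0.5c .$$

If $s=0.3$, beliefs run through $0,\ 0.1,\ 0.19,\ 0.271,\ 0.344,\ 0.272,\dots$ and approach the cycle $\{3/11,\,19/55\}$. They stay away from $s$, so weak ties change no choice.

If $s$ is just below $0.2$, she chooses $\mathsf P$ from date $3$ onwards and the belief falls towards $0.2$. If $s$ is just above $0.2$, the belief eventually dips under $s$. She then abstains and it jumps to about $0.28$. When $s$ is within a small multiple of $\varepsilon$ of $0.2$, the neighbours can therefore decide whether and when such bursts occur. The size of a burst does not shrink with $\varepsilon$.

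## 3 Related literature

The model combines motivated beliefs, surveyed by Bénabou and Tirole (2016), with the political supply of hatred (Glaeser 2005) and the averaging rule of DeGroot (1974). Under averaging alone, weak ties in a finite connected society only delay agreement (Golub and Jackson 2012). In threshold models, cohesive groups can resist contagion, and the growth of neighbourhoods matters (Morris 2000). That analysis relies on monotone best responses. Here a higher belief can push an agent towards the policymaker, so monotonicity is lost.

Mathematically, (3) is a piecewise contraction. Almost sure asymptotic periodicity is known for families of such maps on the interval (Nogueira, Pires and Rosales 2018), with an exceptional set of dimension zero when the branches are injective (Gaivão 2022). Bruin and Deane (2009) treat conformal affine maps of the plane, and Jain and Liverani (2025) prove topological genericity for piecewise injective maps in any finite dimension.

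The closest works to ours are Chazelle (2012) and Gaivão and Pires (2024). The first proves periodicity of finite influence systems after a random shift of the thresholds, under two further rules on the interactions. The second proves it for injective affine branches and almost every position of the cutting hyperplanes. We borrow from these works the idea of weighing the number of itineraries against the rate of contraction. Our compactness argument for a single group is a version of the multiplicity argument used by Gaivão and Pires. All of these theorems concern a system of fixed size.

For infinite networks, MacKay and Sepulchre (1995) continue the steady states of weakly coupled bistable units, which requires uniform nondegeneracy. In the other direction, simulations of linearly stable lattices of discontinuous maps show irregular transients whose length is exponential in the size of the system. This is the "stable chaos" of Politi, Livi, Oppo and Kapral (1993), reviewed by Politi and Torcini (2009). It explains why periodicity of every finite system says little about a large one.

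Our induction follows the multiscale analysis of Anderson localisation (Fröhlich and Spencer 1983; von Dreifus and Klein 1989), with a growing number of bad regions as in Germinet and Klein (2001). Proposition 1 plays the part of the estimate of Wegner (1981). An added difficulty is that neighbours with different periods produce a joint signal whose period is their least common multiple. Our counterexample on fast-growing networks exploits this. It is similar in spirit to the instability caused by rare regions in De Roeck and Huveneers (2017).

## 4 Application to the dynamics of hatred in large societies

### 4.1 A world of threshold agents

We first isolate the features of the model that drive the results. In a *threshold society*, each group has at most $n$ agents, with positive independent tastes whose densities are bounded by $\rho$. Agents choose by (2), but their cutoffs $g_i^-\le g_i^+$ may be any non-random functions of the date and the history.

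The *cone of depth $r$* at $(v,t)$, for $0\le r\le t$, is the array of letters $a_u(t-s)$ with $1\le s\le r$ and $d(u,v)\le s$. Consider three assumptions, with constants $\lambda\in(0,1)$, $M\ge1$ and $h,\eta>0$.

**(A1) Memory fades.** The cutoffs in $v$ at date $t$ depend on the history only through the cone of depth $t$. If the cone of depth $r$ at $(v,t)$ in one history equals the cone of depth $r$ at $(v,t')$ in another, the corresponding cutoffs differ by at most $\lambda^r$.

**(A2) Single groups are simple.** For each $v$ and $k$ there is a non-random list of at most $Me^{hk}$ words. Whatever the tastes, it contains every block of $k$ consecutive letters of $v$ in every history in which $v$ obeys.

**(A3) Most groups are firm.** Call $v$ *firm* if $R_v=0$. Each group is firm with probability at least $1-\eta$.

The *gap* of a group at a date is the smallest distance between a member's taste and one of her cutoffs.

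Let $U$ be a finite set of groups. A *script* $b$ prescribes an infinite sequence of letters for each group outside $U$. An *episode* is a history in which $U$ obeys, together with a date $t_0$ from which the other groups play the script. Their behaviour before $t_0$ is arbitrary. The *response* is the sequence of letters played by $U$ from $t_0$ onwards. Let $N(U,b)$ be the number of distinct responses over all episodes.

**Proposition 1** (Few possible futures). *Assume (A1) and (A2), and let $q\ge1$ be an integer with $e^{qh}\le\lambda^{-1/4}$. There is a constant $\Gamma=\Gamma(q,n,\rho,M,\lambda)$ such that, on any network, the following hold for every finite $U$, non-random script $b$, group $v\in U$ and integer $m\ge1$.*

1. *$\mathbb E\,N(U,b)^q\le\Gamma^{|U|}$.*
2. *The probability that, in some episode, the gap of $v$ at date $t_0+m$ is at most $\lambda^m$ does not exceed $\Gamma^{|U|}\lambda^{m/2}$.*
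3. *The probability that, in some history in which $B(v,m)$ obeys, the gap of $v$ is at most $\lambda^m$ at a date before $m$ does not exceed $m\Gamma\lambda^{m/2}$.*

Beliefs are real numbers, so one might expect a cluster of groups to act on unlimited information about its past. Part 1 says that it acts on a bounded number of bits per group on average. The reason is that the distant past matters only to an agent who is almost indifferent. The letters leading up to her last such moment then predict her taste with great accuracy, and there are too few possible letters for this to be likely.

**Proposition 2** (Localisation). *Fix $D\ge1$ and $\lambda,\beta\in(0,1)$. There is $h>0$ with the following property. For all $\Delta,n,\rho,M$ there are $\eta>0$ and $C<\infty$ such that, in every threshold society satisfying (1) and (A1)–(A3),*

$$\mathbb P(R_v>r)\le Ce^{-r^\beta/C},\qquad \mathbb P\big(\tau_v>e^{Cr^D}\big)\le Ce^{-r^\beta/C}\tag{4}$$

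*for all groups $v$ and integers $r\ge1$. In particular, almost surely every group has a finite radius and eventually periodic choices.*

Locality and periodicity are proved together, because each supports the other. If groups depend only on nearby groups, the clusters that depend on one another are small, and by Proposition 1 each multiplies the period by a small factor. Most groups in a large region then share a common period that is not too long. They therefore send the remaining groups a limited number of different signals. It is unlikely that any of these signals brings an agent very close to indifference, and this gives locality at a larger scale.

### 4.2 A world with weak ties

We return to the model of Section 2. Call a finite word *orderly* if an agent who plays $\mathsf L$ in a letter containing no $\mathsf P$ does not play $\mathsf C$ in the next letter. Optimal play in an isolated group is orderly, since the belief cannot fall when nobody samples the policymaker. A word induces an affine map, by composing the maps $f_a$.

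Call a type *regular* if $\phi_i\ne\frac12$ for each ordinary member and distinct orderly words induce distinct maps.

**Proposition 3** (Almost every type is regular). *For each group size, the types that are not regular lie in a countable union of proper algebraic hypersurfaces of the simplex of types.*

A compact set of regular types may thus be any finite list of generic types, or a set whose complement has arbitrarily small measure.

**Proposition 4** (Local truths). *Fix $\chi,\rho,\Delta,D$, an exponent $\beta\in(0,1)$, and a compact set $\mathcal T$ of regular types with at most $n$ ordinary members. There are $\varepsilon_0>0$ and $C<\infty$ with the following property. Consider the model of Section 2 on any network satisfying (1), with types in $\mathcal T$, ties of strength $\varepsilon\le\varepsilon_0$, and any fixed initial beliefs. Then (4) holds, and:*

1. *Almost surely, every group has a finite radius, its choices are eventually periodic, and its belief has a long-run time average.*
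2. *If $2\le|V|<\infty$, then with probability at least $1-1/|V|$ all groups satisfy*
$$R_v\le C(\log|V|)^{1/\beta},\qquad \tau_v\le\exp\big(C(\log|V|)^{D/\beta}\big).$$

The threshold $\varepsilon_0$ does not depend on the number of groups. The conclusion covers every group, including those whose isolated cycle is destroyed by the ties. These groups find new cycles, determined by the tastes in a finite neighbourhood. Part 2 excludes the exponentially long transients of stable chaos.

For policy, the proposition says that an intervention on choices has a bounded reach, even over an infinite horizon. Suppose that a leader captures a region, or that a policymaker converts it. The probability that this ever changes a choice in a given group at distance greater than $r$ is at most $Ce^{-r^\beta/C}$. This holds even if the intervention is designed with full knowledge of all tastes.

### 4.3 Worlds without local truths

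Contraction and random tastes are not sufficient for these conclusions.

**Proposition 5** (Strong ties). *Consider the model of Section 2 on the line $\mathbb Z$, with zero initial beliefs. There are a regular type shared by all groups, independent tastes with bounded densities, and a matrix $\Pi$ with the following property. In every group, one member's choices from date $2$ onwards are independent fair coin tosses. Moreover $R_v=\tau_v=\infty$ almost surely for every $v$.*

Each group forgets its own past, but passes on what it hears from its neighbour. In an infinite society the supply of news never runs out.

**Proposition 6** (Fast growth). *Suppose that the network has a vertex $o$ with $|B(o,r)|/r^D\to\infty$ for every $D$. For all $\lambda\in(0,1)$ and $h>0$ there is $M$ such that, for every $\eta>0$, some threshold society on this network satisfies (A1)–(A3) with $n=\rho=1$ and has $\mathbb P(\tau_o=\infty)>0$.*

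On such a network, rare groups with large prime periods are found close to $o$. Their joint signal takes so many values that the agent at $o$ keeps returning to the edge of indifference. The example belongs to the general class of Section 4.1. We do not know whether the same failure occurs for the particular dynamics (3) with arbitrarily weak ties.

## 5 Conclusion

Local truths do not require isolated groups. Under the assumptions of Proposition 4, they arise almost surely in a connected society of any size. Each group settles into a cycle of choices that nobody beyond a finite distance can disturb.

The result has limits. It needs a committed member in each group and generic types, and it gives no numerical value for $\varepsilon_0$. It concerns initial beliefs fixed independently of the tastes, and it does not assert a common period for an infinite society. Locating the transition between the weak ties of Proposition 4 and the strong ties of Proposition 5 is a natural next question.

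## Appendix: Proofs

By (A1), each cutoff depends on finitely many earlier letters. We may therefore prescribe the letters of any set of groups and let the others obey, building the history date by date. For the same reason, all events below are measurable. When a group has to play something arbitrary, we let it play the *default letter* $(\mathsf C,\dots,\mathsf C)$.

### Proof of Proposition 1

Set

$$\Gamma=1+\sum_{k\ge1}8nq\rho M^q\lambda^{3k/4-1}.$$

**Part 1.** Fix a horizon $T$. Let $W$ be an array of letters for $U$ at dates $0,\dots,T$. Its *estimated cutoffs* at date $s$ are the cutoffs in the history that begins, at date $0$, with $W$ on $U$ and $b$ elsewhere. They depend only on the letters before date $s$. Call $(u,s)$ *doubtful* for $W$ if some member of $u$ has a taste within $2\lambda^s$ of one of her estimated cutoffs.

Suppose that $W$ is the beginning of a response. By (A1), the cutoffs at date $t_0+s$ of the episode are within $\lambda^s$ of the estimates. Hence, if $(u,s)$ is not doubtful, the letter $W_u(s)$ is obtained by applying (2) to the estimates.

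Take a $q$-tuple of responses, truncated at $T$. For $u\in U$, let $k_u-1$ be the last date that is doubtful at $u$ for at least one of them, and put $k_u=0$ if there is none. The *code* of the tuple lists, for each $u$, the number $k_u$ and the first $k_u$ letters of $u$ in each of the $q$ arrays. By (A2), given $k_u=k\ge1$, these letters come from a non-random list of size at most $M^qe^{qhk}\le M^q\lambda^{-k/4}$.

Any such code can be decoded date by date, given the tastes. At $(u,s)$, copy the listed letters if $s<k_u$, and otherwise apply (2) to the estimates. The code of a tuple decodes to that tuple. Call a code *valid* if, for each $u$ with $k_u\ge1$, the pair $(u,k_u-1)$ is doubtful for one of the decoded arrays. The number of tuples is at most the number of valid codes.

Fix a code. The estimates at date $k_u-1$ use only letters at earlier dates. The decoding of those letters uses only the tastes of groups $u'$ with $k_{u'}<k_u$. Reveal the tastes group by group, in increasing order of $k_u$. When we reach $u$, its estimates at date $k_u-1$ are already known, and there are at most $2nq$ of them. Its own tastes are independent of everything revealed so far. The conditional probability that $(u,k_u-1)$ is doubtful is thus at most $2nq\cdot4\rho\lambda^{k_u-1}$.

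Summing over codes, the expected number of valid codes is at most

$$\prod_{u\in U}\Big(1+\sum_{k\ge1}M^q\lambda^{-k/4}\cdot8nq\rho\lambda^{k-1}\Big)=\Gamma^{|U|}.$$

As $T\to\infty$, the number of truncated responses increases to $N(U,b)$. Part 1 follows by monotone convergence.

**Part 2.** Use the same coding for a single response, with $T=m$. If the gap of $v$ at $t_0+m$ is at most $\lambda^m$, then $(v,m)$ is doubtful, so there is a valid code with $k_v=m+1$. In the product above, the factor for $v$ is replaced by $8n\rho M\lambda^{3(m+1)/4-1}\le\Gamma\lambda^{m/2}$.

**Part 3.** Let $t<m$. If $B(v,m)$ obeys, induction on the date shows that the whole cone at $(v,t)$ agrees with the true history. Fix one of the at most $Me^{ht}$ possible words for the first $t$ letters of $v$. Make $v$ play this word and let all other groups obey. The resulting cutoffs at $(v,t)$ are independent of the tastes in $v$, so the gap is at most $\lambda^m$ with probability at most $4n\rho\lambda^m$. Summing over words and dates gives at most $4mn\rho M\lambda^{3m/4}\le m\Gamma\lambda^{m/2}$. ∎

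By conditioning, Parts 1 and 2 also hold for a random script that is independent of the tastes in $U$.

### Proof of Proposition 2

Put $\alpha=(1+\beta)/2$. Choose $\gamma>0$ with

$$\alpha+D\gamma<1,\qquad (D+2)\gamma<1.$$

Let $A=(D+1)/\gamma$, take an integer $q\ge2A+4D$, and set $h=\log(1/\lambda)/(4q)$. Let $\Gamma$ be given by Proposition 1. The constants $C$ below may change from line to line. They do not depend on $\eta$, which is chosen last.

**Step 1. Ranges and arrows.** For an integer $L\ge1$, call $v$ *$L$-safe* if its gap exceeds $\lambda^L$ at every date of every history in which $B(v,2L)$ obeys. The *range* $r_v$ is $0$ if $v$ is firm. Otherwise it is the least $L$ for which $v$ is $L$-safe, or $\infty$ if there is none. A group is firm exactly when it plays the same letters in all histories in which it obeys, and this depends only on its own tastes. So for each integer $L\ge0$, the event $\{r_v>L\}$ depends only on the tastes in $B(v,2L)$.

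Draw an *arrow* from $v$ to $u$ when $d(u,v)\le r_v$. We use the following fact repeatedly.

> $(*)$ Suppose that a set $K$ obeys in some history, and that every group outside $K$ receiving an arrow from $K$ makes its true choices. Then $K$ makes its true choices.

To see this, use induction on the date $t$. There is nothing to prove for a firm group. For any other $u\in K$, the cone of depth $\min\{t,r_u\}$ agrees with the true one. The cutoffs therefore either equal the true ones or differ from them by at most $\lambda^{r_u}$, which is less than the true gap.

Let $S_v$ be the set of groups reachable from $v$ by arrows, including $v$, and put

$$\hat R_v=\sup_{u\in S_v}\big(d(u,v)+2r_u\big).$$

No arrow leaves $S_v$, so $(*)$ gives $R_v\le\hat R_v$.

The event $\{\hat R_v\le\ell\}$ depends only on the tastes in $B(v,\ell)$. Indeed, we can explore $S_v$ from $v$. At each group $u$ reached, we need only know whether $2r_u\le\ell-d(u,v)$ and, if so, the value of $r_u$. On this event the true choices of $v$ are determined by the same tastes, by $(*)$.

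We shall prove by induction on $L\ge0$ that

$$\mathbb P(r_u>L)\le\theta e^{-L^\alpha}\quad\text{for all }u,\tag{$H_L$}$$

where $\theta\in(0,1)$ is fixed in Step 2. In Steps 2 to 4, we take an integer $\ell\ge4$ and assume $(H_L)$ for all $L\le\ell$.

**Step 2. Linked sets are small.** Call a finite set $K$ with $|K|\ge2$ *linked* if one of its groups, the root, can be reached from all the others by arrows within $K$. Put $\kappa=1-2^{-(\alpha-\beta)}$. We claim that, for a suitable $\theta$ independent of $\ell$,

$$\sum_{\substack{K\ni v,\ |K|\ge2\\ \operatorname{diam}K\le4\ell}}\Gamma^{|K|}\,e^{\kappa(\operatorname{diam}K)^\beta/32}\;\mathbb P(K\text{ is linked})^{1/2}\le1.\tag{5}$$

Fix such a $K$ and a minimal spanning tree of $K$ for the distance $d$. For $j\ge0$, let $\nu_j$ be the number of its edges of length at least $2^j$. Deleting these edges leaves $\nu_j+1$ pieces. By minimality, their mutual distances are at least $2^j$.

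If $K$ is linked, an arrow leaves each piece that does not contain the root and ends in another piece. So $K$ contains $\nu_j$ groups, at mutual distance at least $2^j$, whose ranges are at least $2^j$. Put $L_j=\lceil2^{j-2}\rceil-1$. Then $4L_j<2^j$, and $L_j\le\ell$ whenever $\nu_j>0$. For groups so far apart, the events $\{r_u>L_j\}$ are independent. A union bound over subsets of $K$ gives

$$\mathbb P(K\text{ is linked})\le2^{|K|}\big(\theta e^{-L_j^\alpha}\big)^{\nu_j}\qquad\text{for every }j\ge0.$$

Take the geometric mean of these bounds with the weights $\omega_j=\kappa2^{-(\alpha-\beta)j}$, which sum to one. An edge of length $x\in[2^j,2^{j+1})$ is counted in $\nu_0,\dots,\nu_j$. It thus contributes a factor of at most $\theta^{\omega_0}e^{-\omega_jL_j^\alpha}$. Since $L_j^\alpha\ge2^{\alpha j}/4-1$, this factor is at most $\theta^\kappa e^{1-\kappa x^\beta/8}$.

The tree has at least $|K|/2$ edges, and $(\operatorname{diam}K)^\beta$ is at most the sum of $x^\beta$ over the edges. The term of $K$ in (5) is therefore at most the product over the edges of

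$$\psi(x)=4\Gamma^2\theta^{\kappa/2}e^{-\kappa x^\beta/32}.$$

By (1), we can fix $\theta$ so that $\sum_{u'\ne u}\psi(d(u,u'))\le1/8$ for all $u$. There are at most $4^k$ rooted plane trees with $k$ edges. Place the root at $v$ and sum over the positions of the other vertices, leaves first. This bounds (5) by $\sum_{k\ge1}4^k8^{-k}=1$.

**Step 3. The radius.** Except with probability at most $\Delta\ell^De^{-\lfloor\ell/4\rfloor^\alpha}$, every group in $B(v,\ell/2)$ has range at most $\ell/4$. If so, and if $\hat R_v>\ell$, then $S_v$ is not contained in $B(v,\ell/2)$. A shortest path of arrows from $v$ to the outside of this ball is then a linked set containing $v$, with diameter between $\ell/2$ and $3\ell/2$. By (5),

$$\mathbb P(\hat R_v>\ell)\le Ce^{-\ell^\beta/C}.\tag{6}$$

**Step 4. A common period.** Call a sequence *$Q$-settled* if it has period $Q$ from date $Q$ onwards. Such a sequence is also settled for every multiple of $Q$. Put $J=\lceil\Delta\ell^D\rceil$ and $Q_j=(\ell!)^j$. Call $v$ *good* if $\hat R_v\le\ell$ and its true choices are $Q_J$-settled, and *bad* otherwise. By Step 1, this depends only on the tastes in $B(v,\ell)$. We claim that

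$$\mathbb P(v\text{ is bad})\le C\ell^{-A}.\tag{7}$$

For a finite set $K$, let $a^K$ be the history in which $K$ plays the default letter and all other groups obey. For $u\notin K$, let $a^{K,j}_u$ be the sequence $a^K_u$ if that sequence is $Q_j$-settled, and the constant default sequence otherwise. Let $b^{K,j}$ be the script obtained by deleting the first $Q_j$ dates of $a^{K,j}$. This script has period $Q_j$ and is independent of the tastes in $K$. By Proposition 1,

$$\mathbb P\big(N(K,b^{K,j})>\ell\big)\le\Gamma^{|K|}\ell^{-q}.\tag{8}$$

Suppose that $\hat R_v\le\ell$. List the strongly connected components of the arrow graph on $S_v$ as $K_0,K_1,\dots$, so that no arrow goes to a later component. There are at most $J$ of them. Each is a singleton or a linked set.

Assume that the true choices of the components before $K=K_j$ are $Q_j$-settled. No arrow leaves their union, so by $(*)$ they make their true choices in $a^K$, and hence in $a^{K,j}$. Now let the groups outside $K$ play $a^{K,j}$ and let $K$ obey. By $(*)$, the set $K$ makes its true choices in this history. Each of the dates $Q_j,2Q_j,\dots,(\ell+1)Q_j$ starts an episode for $b^{K,j}$. If $N(K,b^{K,j})\le\ell$, two of these episodes have the same response, and the true choices of $K$ are $Q_{j+1}$-settled.

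By induction on $j$, the group $v$ is then good unless $N(K,b^{K,j})>\ell$ for some $j<J$ and some $K\subset B(v,\ell)$ that is a singleton or linked. Apply the Cauchy–Schwarz inequality to each such event, and then (8) and (5). The total probability is at most $J^2(\Gamma+1)\ell^{-q/2}\le C\ell^{-A}$. Together with (6), this proves (7).

**Step 5. The induction.** Let $L$ be large, assume $(H_{L'})$ for all $L'<L$, and take $\ell=\lfloor L^\gamma\rfloor$ in the previous steps. Put $m=\lceil2L^\alpha\rceil$ and $Q=Q_J$.

Groups at mutual distance greater than $2\ell$ are bad independently. By (7), the probability that $B(v,L)$ contains $m$ bad groups so far apart is at most

$$(\Delta L^D\cdot C\ell^{-A})^m\le e^{-2L^\alpha}.$$

Suppose that this does not happen. Then the bad groups in $B(v,L)$ are covered by $m-1$ balls of radius $2\ell$. Let $Z$ consist of these bad groups together with $v$, and define

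$$U=\{u\in B(v,L):S_u\cap Z\ne\emptyset\}.$$

We have $Z\subset U$, and every group in $U$ is within distance $\ell$ of $Z$. Hence

$$|U|\le k:=\lceil m\Delta(3\ell)^D\rceil\le CL^{\alpha+D\gamma}.$$

Let $u\in B(v,L)\setminus U$. This group is good, so $S_u\subset B(v,2L)$. Also $S_u$ misses $U$, since otherwise it would meet $Z$. By $(*)$, the group $u$ makes its true choices both in $a^U$ and in every history in which $B(v,2L)$ obeys. These choices are $Q$-settled.

Now suppose that $v$ is not $L$-safe. Its gap is at most $\lambda^L$ at some date $t$ of a history $a$ in which $B(v,2L)$ obeys. The case $t<L$ is covered by Part 3 of Proposition 1. If $t\ge L$, put $t_0=t-L$. By the last paragraph, there is an integer $0\le p<2Q$ such that

$$a_u(t_0+s)=a^U_u(p+s)\qquad\text{for all }s\ge0\text{ and }u\in B(v,L)\setminus U.$$

Define a new history that equals $a$ before $t_0$. From $t_0$ onwards, $U$ obeys and all other groups play the script $a^U(p+\cdot)$. The part of the cone at $(v,t)$ that lies at or after $t_0$ involves only groups in $B(v,L)$. Induction on the date therefore shows that the new history agrees with $a$ on the whole cone. We have found an episode, for the set $U$ and this script, in which the gap of $v$ at $t_0+L$ is at most $\lambda^L$.

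For each *fixed* $U$ and $p$, the script $a^U(p+\cdot)$ is independent of the tastes in $U$, so Part 2 of Proposition 1 applies. Sum over $p$ and over the at most $(\Delta L^D)^k$ possible sets $U$. This gives

$$\mathbb P(r_v>L)\le e^{-2L^\alpha}+\Big(L\Gamma+2Q(\Gamma\Delta L^D)^k\Big)\lambda^{L/2}.$$

By the choice of $\gamma$, both $k\log L$ and $\log Q\le C\ell^{D+2}$ are $o(L)$. The right side is therefore at most $\theta e^{-L^\alpha}$ for all $L\ge L_0$, where $L_0$ does not depend on $\eta$.

Set $\eta=\theta e^{-L_0}$. Then (A3) gives $(H_L)$ for $L<L_0$, and the induction gives it for all $L$. Thus (6) holds for every $\ell\ge4$, which proves the first bound in (4).

**Step 6. The settling time.** Let $U=B(v,r)$ obey while all other groups play the default script $b$. Every date starts an episode. If $R_v\le r$, the group $v$ makes its true choices in this history, so $\tau_v\le N(U,b)$. By Proposition 1 and Markov's inequality, $N(U,b)\le\Gamma^{\Delta r^D}e^r$ except with probability at most $e^{-r}$. This proves the second bound in (4). The almost sure statement follows because $V$ is countable. ∎

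### Proof of Proposition 3

Use as coordinates $z=1-x_0$ and the numbers $x_i,y_i$ of the ordinary members. They range over an open simplex. Write $X_a=\sum_{a_i=\mathsf L}x_i$ and $Y_a=\sum_{a_i=\mathsf P}y_i$, so that

$$1-f_a(c)=(z-X_a-Y_a)(1-c)+Y_a.$$

In the variable $1-c$, the map induced by a word $a^1\cdots a^m$ has slope and intercept

$$\prod_{k=1}^m(z-X_{a^k}-Y_{a^k}),\qquad \sum_{k=1}^mY_{a^k}\prod_{l>k}(z-X_{a^l}-Y_{a^l}).$$

We show that these two polynomials determine an orderly word.

The degree of the slope is $m$. Its coefficient of $x_iz^{m-1}$ is minus the number of times that agent $i$ plays $\mathsf L$.

The $k$-th term of the intercept is zero or homogeneous of degree $m-k+1$, so the terms can be read separately. The coefficient of $y_jz^{m-k}$ is $1$ if $a^k_j=\mathsf P$ and $0$ otherwise. When it is $1$ and $k<m$, the coefficient of $y_jx_iz^{m-k-1}$ is minus the number of times that $i$ plays $\mathsf L$ after position $k$.

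Cut the word after each letter containing a $\mathsf P$. We know the position of every $\mathsf P$, and how often each agent plays $\mathsf L$ in each piece. In an orderly word, an agent's choices within a piece have the form $\mathsf C\cdots\mathsf C\,\mathsf L\cdots\mathsf L$, possibly followed by a final $\mathsf P$. Either run may be empty. The word is therefore determined.

Two distinct orderly words thus induce the same map only on the zero set of a nonzero polynomial. There are countably many pairs of words, and $\phi_i=\frac12$ is the hyperplane $x_i=y_i$. ∎

### Proof of Proposition 4

Let $\lambda=1-\min_{\mathcal T}x_0$, and let $h$ be given by Proposition 2. We verify (A1)–(A3).

**Part 1. Assumption (A1).** Each $f_a$ maps $[0,1]$ into itself, with slope in $(0,\lambda]$. By (3), the belief $c_v(t)$ depends on the history only through the cone of depth $t$. By induction on $r$, equal cones of depth $r$ give beliefs within $\lambda^r$. The cutoffs are $1$-Lipschitz functions of the belief, so (A1) holds.

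**Part 2. Assumption (A2).** Replacing $\sigma_i$ by $\min\{\sigma_i,1\}$ changes no choice, so we may take the tastes in $[0,1]$. Say that, at the belief $c$,

- $\mathsf P$ is *allowed* for $i$ if $\sigma_i\le g_i^-$;
- $\mathsf L$ is allowed if $\sigma_i\ge g_i^+$;
- $\mathsf C$ is allowed if $2\chi c\le\sigma_i\le2\chi(1-c)$.

These conditions are closed, and the option selected by (2) is allowed. A *$\delta$-path* is a sequence of beliefs $c(s)\in[0,1]$ and letters $a(s)$ such that $a(s)$ is allowed at $c(s)$ and

$$|c(s+1)-f_{a(s)}(c(s))|\le\delta.$$

A group that obeys follows an $\varepsilon$-path, whatever the other groups do.

First consider $0$-paths, for a fixed regular type and fixed tastes. Their words are orderly. Indeed, suppose that $i$ plays $\mathsf L$ at $c$ in a letter containing no $\mathsf P$. Then $\sigma_i\ge2\chi(1-c)$, and the next belief is either larger than $c$ or equal to $1$. In both cases $\mathsf C$ is not allowed for her at the next date.

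Next, two $0$-paths of equal length that lead from a belief back to itself have the same word. Let their words be $W$ and $W'$. The induced affine maps have a common fixed point, so they commute. Both $WW'$ and $W'W$ are words of $0$-paths and hence are orderly. Regularity gives $WW'=W'W$, so $W=W'$.

Call $c$ a *branch point* if two letters are allowed there. This requires $\sigma_i/(2\chi)\in\{c,1-c,\bar c_i\}$ for some $i$. Since $\phi_i\ne\frac12$, there are at most $3n$ branch points.

For a $0$-path of length $m$ from a given belief, record for each branch point the last date before $m$ at which it is visited, if any, and the letter then played. This record determines the word. Otherwise, two words with the same record would first differ at a branch point. This could not be their last visit to it, and the segments up to the last visit would be distinct loops of equal length. Hence at most $(1+3^nm)^{3n}$ words of length $m$ start from a given belief. Fix $m$ so that this number is at most $e^{hm}$.

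We claim that there is $\delta>0$ with the following property. Take any set of triples (type in $\mathcal T$, tastes, initial belief), for one group size, with diameter at most $\delta$ in the maximum norm. Then the $\delta$-paths starting from this set have at most $e^{hm}$ words of length $m$.

If not, let $\delta\to0$ along a sequence of counterexamples. By compactness, we may assume that the sets converge to one triple, and that the same list of more than $e^{hm}$ words occurs each time. The conditions defining a path are closed, so all these words belong to $0$-paths from the limiting triple. Its type is regular, which is a contradiction.

Choose $m_0$ and $\varepsilon_1>0$ with $\lambda^{m_0}+2\varepsilon_1/(1-\lambda)\le\delta$, and let $\varepsilon\le\varepsilon_1$. Two $\varepsilon$-paths of the same type whose last $m_0$ letters agree end within $\delta$ of each other. Cover the cube of tastes by finitely many cubes of diameter at most $\delta$. For a fixed type, and tastes ranging over one small cube, each word of length at least $m_0$ then has at most $e^{hm}$ continuations by $m$ letters. Each small cube thus contributes at most $3^{nm_0}e^{h(k+m)}$ words of length $k$. This proves (A2), with $M$ independent of $\varepsilon\in[0,\varepsilon_1]$.

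**Part 3. Assumption (A3).** Let $\eta$ be given by Proposition 2 for this $M$. The group $v$ in isolation is a threshold society with one vertex, and it satisfies (A1) and (A2). With $U=\{v\}$, every date starts an episode. By Parts 2 and 3 of Proposition 1, its gap exceeds $\lambda^L$ at all dates, except with probability at most $(L+1)\Gamma\lambda^{L/2}$. Fix $L$ so that this is at most $\eta$, and set

$$\varepsilon_0=\min\{\varepsilon_1,(1-\lambda)\lambda^L\}.$$

Suppose that the isolated gaps all exceed $\lambda^L$, and take any history of the connected society in which $v$ obeys. By induction on the date, its belief stays within $\varepsilon/(1-\lambda)\le\lambda^L$ of the isolated belief, and it plays the isolated letters. So $v$ is firm, and (A3) holds.

**Part 4. Conclusions.** Proposition 2 now gives (4), and hence finite radii and eventual periodicity. For each $r$, the cone of depth $r$ at $(v,t)$ is then an eventually periodic function of $t$. By Part 1, the sequence $c_v(t)$ is uniformly within $\lambda^r$ of an eventually periodic sequence. As $r$ is arbitrary, its time average converges.

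For a finite society, apply (4) with $r$ a sufficiently large multiple of $(\log|V|)^{1/\beta}$, sum over $v$, and enlarge $C$. ∎

### Proof of Proposition 5

Give each group three ordinary members and the type

$$(x_0,x_1,x_2,x_3)=(0.1,\,0.05,\,0.04,\,0.1),\qquad (y_0,y_1,y_2,y_3)=(0.05,\,0.02,\,0.6,\,0.04).$$

Let the ratios $s_i=\sigma_i/(2\chi)$ be independent and uniform on $[0.95,1.05]$, $[0.12,0.13]$ and $[0.775,0.785]$ respectively. Rule (2) gives the following table.

| Belief $c$ | Letter | Consensus |
|---|---|---|
| $0$, with $s_1>1$ | $(\mathsf L,\mathsf C,\mathsf C)$ | $0.15$ |
| $0$, with $s_1\le1$ | $(\mathsf C,\mathsf C,\mathsf C)$ | $0.1$ |
| $I_0=[0.098,0.102]$ | $(\mathsf L,\mathsf C,\mathsf C)$ | $0.15+0.85c$ |
| $I_1=[0.14,0.21]$ | $(\mathsf L,\mathsf P,\mathsf C)$ | $0.15+0.25c$ |
| $I_2=[0.23,0.31]$ | $(\mathsf L,\mathsf P,\mathsf L)$ | $0.25+0.15c$ |

The belief $0$ is sent to the interior of $I_1$ if $s_1>1$, and to the interior of $I_0$ otherwise. The interval $I_1$ is sent into its own interior. Both $I_0$ and $I_2$ are sent into the interior of $I_2$.

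These inclusions, and the letters in the table, persist under a small change of type. By Proposition 3, we may therefore take the type to be regular. The inclusions also persist if the consensus is moved by at most $\delta$, for some $\delta>0$.

Set $\Pi_{v,v+1}=1-\delta$ and $\Pi_{vv}=\Pi_{v,v-1}=\delta/2$. By induction on $t\ge2$, the belief $c_v(t)$ lies in $I_2$ if member $1$ of group $v+t$ has $s_1\le1$, and lies in $I_1$ otherwise. Member $3$ of group $v$ plays $\mathsf L$ in the first case and $\mathsf C$ in the second. Her choices are thus independent fair coin tosses, and $\tau_v=\infty$ almost surely.

Switching the date $0$ choice of member $1$ of group $v+t$ between $\mathsf C$ and $\mathsf L$ changes a choice in $v$ at date $t$. Since $t$ is arbitrarily large, $R_v=\infty$. ∎

### Proof of Proposition 6

Each group has one agent, with taste uniform on $(0,1)$ and a single cutoff $g=g^-=g^+$. Write $1$ for the letter $\mathsf P$ and $0$ for the others. An agent who obeys plays $1$ when $\sigma\le g$, and $\mathsf L$ otherwise.

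There are at most $(m+1)^{\lceil k/m\rceil}$ binary words of length $k$ whose ones are at least $m$ apart. Fix $m$ with $\log(m+1)\le hm$ and put $M=m+1$. Every obeying agent will play such words, so (A2) will hold. Let $p_0<p_1<\cdots$ be the primes that are at least $m$.

**Part 1. Clocks.** Write the numbers $0,\dots,p_k-1$ in binary with $\lceil\log_2p_k\rceil$ digits each. Put a separator before each number and repeat the list forever. Replace the three symbols by blocks of length $10m$ whose ones are at positions $\{0,m\}$, $\{0,2m\}$ and $\{0,3m\}$ respectively. Call the resulting sequence $\zeta_k$.

One number occupies $b_k=10m(1+\lceil\log_2p_k\rceil)$ letters. Consecutive ones are at most $3m$ apart within a block and at least $7m$ apart between blocks, so the blocks can be recognised. Any $2b_k$ consecutive letters contain a complete number, and hence determine their position modulo $b_kp_k$.

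Put $\ell_k=3b_k$, and pad all sequences with zeros before date $0$. The last $\ell_k$ letters of $\zeta_k$ determine its next letter. If they begin with $10m$ zeros, they include the padding and reveal the date. Otherwise their last $2b_k$ letters reveal the position.

A *$k$-clock* is an agent whose cutoff is $\lambda^{\ell_k}$ when her own last $\ell_k$ letters form a word that precedes a one in $\zeta_k$, and is $0$ otherwise. This cutoff satisfies (A1). If $\sigma\le\lambda^{\ell_k}$, she plays $\zeta_k$, and we say that she *runs*. Otherwise she always plays $0$. In both cases she is firm.

List the vertices other than $o$ by increasing distance from $o$. For $k=0,1,\dots$ in turn, make the next $\lceil(k+1)\lambda^{-\ell_k}\rceil$ vertices $k$-clocks. With probability at least $1-\sum_{k\ge0}e^{-(k+1)}>0$, some $k$-clock runs for every $k$. Since $\ell_k=O(\log(k+2))$, the number of $k$-clocks is polynomially bounded in $k$. By the growth assumption, they lie within a distance $d_k=o(k)$ of $o$.

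**Part 2. The listener.** Put $t_k=d_k+\ell_k$, so that $t_k=o(k)$. For $t\ge t_k$, the letters of the $k$-clocks at the dates in $[t-t_k,t-d_k)$ lie in the cone of depth $t_k$ at $(o,t)$. Let $\xi_k(t)=1$ if one of these clocks shows a block of $\zeta_k$ whose position implies that $p_k$ divides $t$. Let $\xi_k(t)=0$ in all other cases, including $t<t_k$.

The agent at $o$ has cutoff $0$ if she played a one at any of the last $m-1$ dates. Otherwise her cutoff is

$$\delta\,\xi_0(t)\sum_{k\ge1}2^{-k}\xi_k(t).$$

Note that $t_0\ge m$. If two cones agree to depth $r\ge t_0$, the cutoffs differ by at most

$$\delta\sum_{k:\,t_k>r}2^{-k}\le\delta\lambda^r\sum_{k\ge1}2^{-k}\lambda^{-t_k}.$$

The last series converges because $t_k=o(k)$. For $r<t_0$, the difference is at most $\delta$. So (A1) holds for small $\delta$. She is firm when $\sigma_o>\delta$, so (A3) holds if also $\delta\le\eta$.

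**Part 3. Her choices are not periodic.** With positive probability, some $k$-clock runs for every $k$ and $\sigma_o/\delta$ is an irrational number in $(0,1)$. On this event, in the true history, $\xi_k(t)$ indicates whether $p_k$ divides $t$ for all $t\ge t_k$. The listener plays ones only at multiples of $p_0\ge m$, so her waiting rule never binds at these dates.

Suppose that her choices eventually have period $T$. Choose $j\ge1$ so that no $p_k$ with $k>j$ divides $T$. By the Chinese remainder theorem, there is a residue class modulo $Tp_0\cdots p_j$ on which, for large $t$, we have $\xi_0(t)=1$ and $\xi_1(t),\dots,\xi_j(t)$ are the first $j$ binary digits of $\sigma_o/\delta$. Her letter is eventually constant on this class.

For every $j'>j$, however, the class contains arbitrarily late dates divisible by all of $p_{j+1},\dots,p_{j'}$, and arbitrarily late dates divisible by none of them. When $j'$ is large, her cutoff is above $\sigma_o$ at the former dates and below it at the latter. This is a contradiction, so $\tau_o=\infty$ on an event of positive probability. ∎
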